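# Almost Invariant Ellipsoids for Discrete-Time Systems under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ellipsoid can always approximate the reachable set of a stable controllable linear system of order $n$ within a factor $\sqrt n$, whereas the best invariant ellipsoid can be arbitrarily conservative. We determine the trade-off between these extremes. Call a centered ellipsoid $\mathcal E$ $\theta$-invariant if trajectories starting in $\theta\mathcal E$ never leave $\mathcal E$. For Euclidean input bounds and $\theta<1$, we construct such an ellipsoid within a factor $\sqrt{n/(1-\theta^2)}$ of the reachable set. This is sharp up to replacing $n$ by $n-1$. The worst ratio of volume radii over all orders is exactly $\sqrt{\pi e/(2(1-\theta^2))}$. A dual result holds for the hardly observable set, and the factor $17\sqrt{n/(1-\theta^2)}$ is attainable for every symmetric convex input bound. In contrast, even the intersection of all centered invariant ellipsoids can exceed the reachable set by a factor of order $\sqrt n\log n$.

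## I. Introduction

Invariant ellipsoids are a standard certificate for linear systems under bounded disturbances [1]–[3]. Such an ellipsoid encloses the reachable set, and it also bounds the transients from nonzero initial states. Peregudin and Furtat [4] found dual ellipsoids that lie inside the hardly observable set. Dogadin, Peregudin and Shirokih [5] developed this duality in discrete time and used it to design controllers that minimize the $\varepsilon$-norm. Recent work certifies global optimality within the same family of ellipsoids [6].

Optimality within the family does not imply accuracy. Invariant ellipsoids are known to be very conservative for stiff systems [7], which has motivated the use of higher-degree Lyapunov functions [8]. The ellipsoidal shape is not the cause, since John's theorem [9] provides an ellipsoid within a factor $\sqrt n$ of the reachable set. That theorem, however, says nothing about trajectories that start in the ellipsoid. We therefore ask: *how much invariance can an ellipsoid keep while staying close to the reachable set?*

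Our starting point is the Cauchy–Schwarz proof of the enclosure in [5], which uses the weights $(1-\alpha)\alpha^t$. Any nonincreasing weights preserve a slightly weaker form of invariance, and weights that attain John's bound turn out to be nonincreasing.

For stable systems in minimal form, the contributions are as follows:

- For Euclidean input bounds, we obtain parameter-free quadratic Lyapunov functions whose level sets approximate the reachable and hardly observable sets within $\sqrt n$. In volume radius the factors are below $2.07$ and $1.32$. The resulting trade-off between invariance and accuracy is sharp in the sense of Theorem 4.
- We obtain the factor $17\sqrt n$ for an arbitrary symmetric convex input bound, independently of the number of inputs.
- We show that John's bound fails under exact invariance even if all centered invariant ellipsoids, including degenerate ones, are intersected.

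The Euclidean construction uses the weights of Lewis [10], the iteration of Cohen and Peng [11], and volume estimates of Ball [12], [13]. Weighted enclosures of sums of ellipsoids are also classical [14]. What is new in that case is the dynamical guarantee and its sharpness. The other two results require different constructions. All results concern a given system, which may be a closed loop.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|u\|_\infty\doteq\sup_k|u_k|$ and $\|y\|_1\doteq\sum_k|y_k|$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. All ellipsoids are centered at the origin, and $\mathcal E(P)\doteq\{x\mid x^\top P^{-1}x\le1\}$ for $P\succ0$. For bodies in $\mathbb R^n$, the ratio of volume radii is $\operatorname{vr}(X,Y)\doteq(\operatorname{vol}X/\operatorname{vol}Y)^{1/n}$.

## II. $\theta$-Invariance for Discrete Systems

Consider the system
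$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k, \tag{1}
$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathcal U\subset\mathbb R^m$. Throughout, $\rho(A)<1$, $(A,B)$ is controllable, and $(C,A)$ is observable. The set $\mathcal U$ is compact, convex, symmetric about the origin, and has nonempty interior. Let $\|u\|_{\mathcal U}$ be the least $\lambda$ such that $u_k\in\lambda\mathcal U$ for all $k$.

Put $B_t\doteq A^tB$ and $N(v)\doteq\max_{u\in\mathcal U}u^\top v$. Indices $t$ with $B_t=0$ are omitted from weighted sums. The *reachable set* $\mathcal R_\infty$ is the closure of the set of states attainable from $x_0=0$. Its support function is the norm
$$
h(c)=\sum_{t\ge0}N(B_t^\top c).
$$
The *hardly observable set* $\mathcal O_1$ consists of the initial states whose free response satisfies $\|y\|_1\le1$.

When $\mathcal U$ is the unit ball, the ellipsoids of [3], [5] are $\mathcal E(P_\alpha)$, where
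$$
P_\alpha=\sum_{t\ge0}\frac{B_tB_t^\top}{(1-\alpha)\alpha^t},\qquad \rho^2(A)<\alpha<1 .
$$
The $\varepsilon$-norm of the system $\mathrm S$ in (1) is given by $\|\mathrm S\|_\varepsilon^2=\inf_\alpha\operatorname{trace}(CP_\alpha C^\top)$. For $V(x)=x^\top P_\alpha^{-1}x$, invariance means that
$$
V(x_k)\le\max\{V(x_0),\,\|u\|_\infty^2\}. \tag{2}
$$

For $\theta\in[0,1]$, call an ellipsoid $\mathcal E$ **$\theta$-invariant** if
$$
x_0\in\theta\mathcal E,\quad \|u\|_{\mathcal U}\le1\quad\Longrightarrow\quad x_k\in\mathcal E\ \text{ for all }k\ge0 .
$$
The case $\theta=1$ is ordinary invariance, and $\theta=0$ requires only $\mathcal R_\infty\subset\mathcal E$. The intermediate cases follow once the maximum in (2) is replaced by a sum.

**Theorem 1.** *Let $0\prec S_0\preceq S_1\preceq\cdots$ satisfy $u^\top S_t^{-1}u\le\omega_t$ on $\mathcal U$, where $\sum_t\omega_t\le1$. Suppose that $P=\sum_tB_tS_tB_t^\top$ converges. Then $V(x)=x^\top P^{-1}x$ satisfies*
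$$
V(x_k)\le V(x_0)+\|u\|_{\mathcal U}^2\quad\text{for all }k. \tag{3}
$$
*In particular, $(1-\theta^2)^{-1/2}\mathcal E(P)$ is $\theta$-invariant for every $\theta\in[0,1)$.*

By (3), $V$ does not increase along free motions, and trajectories starting in $\mathcal E(P)$ stay in $\sqrt2\,\mathcal E(P)$ forever. All proofs are given in the Appendix.

## III. Main Results

### A. Euclidean Bounds. The Sharp Trade-Off

In this subsection $\mathcal U$ is the unit ball.

**Theorem 2.** *The equation*
$$
P=\sum_t\frac{B_tB_t^\top}{\omega_t},\qquad \omega_t=\sqrt{\tfrac1n\operatorname{trace}(B_t^\top P^{-1}B_t)} \tag{4}
$$
*has a unique solution $P_\star\succ0$, and fixed-point iteration from any $P_\alpha$ converges to it geometrically. Its weights are nonincreasing and sum to one, so (3) holds for $P_\star$. Moreover,*
$$
\mathcal R_\infty\subset\mathcal E(P_\star)\subset\sqrt n\,\mathcal R_\infty,\qquad 
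\operatorname{vr}(\mathcal E(P_\star),\mathcal R_\infty)\le\sqrt{\pi e/2}.
$$

Let $Q_\star$ be the solution of (4) for the pair $(A^\top,C^\top)$, and put $\mathcal Q\doteq\{x\mid x^\top Q_\star x\le1\}$.

**Theorem 3.** *Every free motion of (1) satisfies*
$$
x_k^\top Q_\star x_k+\Big(\sum_{t<k}|y_t|\Big)^2\le x_0^\top Q_\star x_0 .
$$
*In particular, $A\mathcal Q\subset\mathcal Q$. Moreover,*
$$
\mathcal Q\subset\mathcal O_1\subset\sqrt n\,\mathcal Q,\qquad \operatorname{vr}(\mathcal O_1,\mathcal Q)\le\sqrt{2e/\pi}.
$$

**Remark 1.** For one input, the numbers $n\omega_t$ are the $\ell_1$ Lewis weights of the vectors $B,AB,A^2B,\dots$. Their decrease in $t$ is closely related to [11, Lemma 5.5], which says that adding rows to a matrix cannot increase its $\ell_1$ Lewis weights.

To state sharpness, define
$$
\kappa_n(\theta)\doteq\sup\,\inf_{\mathcal E}\,\min\{\kappa\mid\mathcal E\subset\kappa\mathcal R_\infty\},\qquad
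v(\theta)\doteq\sup\,\inf_{\mathcal E}\,\operatorname{vr}(\mathcal E,\mathcal R_\infty).
$$
The infima run over all $\theta$-invariant ellipsoids. The first supremum runs over systems of order $n$, and the second over systems of all orders.

**Theorem 4.** *For $n\ge2$ and $0\le\theta<1$,*
$$
\sqrt{\frac{n-1}{1-\theta^2}}\le\kappa_n(\theta)\le\sqrt{\frac{n}{1-\theta^2}},\qquad
v(\theta)=\sqrt{\frac{\pi e}{2(1-\theta^2)}} .
$$
*Both quantities are infinite at $\theta=1$.*

**Remark 2.** Unbounded conservatism in a fixed dimension thus occurs only at $\theta=1$. For any $\theta<1$, the guarantees do not depend on the time constants of the system.

### B. Convex Bounds. Matrix Weights

Disturbances are often bounded by polytopes rather than balls. Replacing $\mathcal U$ by an enclosing John ellipsoid and applying Theorem 2 gives the factor $\sqrt{nm}$, which equals $n$ when $m=n$. Matrix weights that change with $t$ remove the dependence on $m$.

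**Theorem 5.** *For every $\mathcal U$ as in Section II, there is $P\succ0$ satisfying (3) and*
$$
\mathcal R_\infty\subset\mathcal E(P)\subset17\sqrt n\,\mathcal R_\infty .
$$
*Hence, for every $\theta<1$, some $\theta$-invariant ellipsoid lies in $17\sqrt{n/(1-\theta^2)}\,\mathcal R_\infty$.*

**Remark 3.** By Theorem 4, the dependence on both $n$ and $\theta$ is optimal for $n\ge 2$. The constant $17$ has not been optimized.

### C. Exact Invariance. Intersection of All Ellipsoids

One could instead keep exact invariance and intersect many ellipsoids. For stiff systems it helps to include degenerate ones, that is, cylinders that constrain only the fast modes. Let $\mathcal I$ be the intersection of all invariant sets of the form $\{x\mid |Hx|\le1\}$, where $H$ is a real matrix of any rank.

**Theorem 6.** *There is an absolute constant $c_0>0$ such that, for every sufficiently large $n$, some stable controllable system of order $n$ with $\mathcal U=[-1,1]$ satisfies*
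$$
\mathcal I\not\subset c_0\sqrt n\,\log n\;\mathcal R_\infty .
$$

**Remark 4.** Fix any $\theta<1$. On these systems, for large $n$, a single $\theta$-invariant ellipsoid has a smaller approximation factor than all invariant ellipsoids together.

## IV. Comparison with Known Results

We compare Theorem 2 with the ellipsoids of [3], [5] on a delay followed by a lag:
$$
A=\begin{bmatrix}0&0\\1-a&a\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=\begin{bmatrix}1&1\end{bmatrix},\qquad \tfrac12<a<1 .
$$
For $|u_k|\le1$ we have $\mathcal R_\infty=[-1,1]^2$, and the peak-to-peak gain is $2$. Direct substitution gives
$$
P_\alpha=\frac1{1-\alpha}\operatorname{diag}\Big(1,\frac{(1-a)^2}{\alpha-a^2}\Big),\qquad P_\star=2I .
$$
Minimizing over $\alpha$ yields
$$
\min_\alpha\det P_\alpha=\frac{27}{4(1-a)(1+a)^3},\qquad
\|\mathrm S\|_\varepsilon=\frac{1+\sqrt{2/(1-a)}}{1+a}.
$$

**Table I.** Areas relative to $\mathcal R_\infty$, and bounds on the gain.

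| | $a=0.9$ | $a=0.99$ | $a=0.9999$ |
|---|---|---|---|
| Smallest $\mathcal E(P_\alpha)$, $\theta=1$ | 2.46 | 7.27 | 72.1 |
| $\sqrt2\,\mathcal E(P_\star)$, $\theta=1/\sqrt2$ | 3.14 | 3.14 | 3.14 |
| $\mathcal E(P_\star)$, $\theta=0$ | 1.57 | 1.57 | 1.57 |
| $\varepsilon$-norm | 2.88 | 7.61 | 71.2 |
| $\sqrt{CP_\star C^\top}$ | 2 | 2 | 2 |

For moderate $a$, the invariant ellipsoid is smaller than $\sqrt2\,\mathcal E(P_\star)$. As $a\to1$, its area and the $\varepsilon$-norm diverge, while the new bounds do not change. The weights (4) assign half of their mass to the first step and half to the slow tail, which a geometric sequence cannot do. The exact gain in the last row is specific to this example. In general Theorem 2 guarantees it within $\sqrt n$.

## V. Conclusion

Replacing the maximum in the invariance inequality by a sum gives quadratic certificates whose accuracy depends only on the order of the system. For Euclidean bounds they attain John's factor and approximate the reachable and hardly observable sets within absolute constants in volume radius. The order $\sqrt n$ persists for all symmetric convex input bounds, and it cannot be guaranteed by intersecting centered invariant ellipsoids. Efficient minimization of the new ellipsoids over controller gains remains open.

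## Appendix

### A. Proof of Theorem 1

Since $S_t\preceq S_{t+k}$,
$$
A^kP(A^k)^\top=\sum_tB_{t+k}S_tB_{t+k}^\top\preceq P-\sum_{t<k}B_tS_tB_t^\top. \tag{5}
$$
Write $x_k=A^kx_0+\sum_{t<k}B_tu_{k-1-t}$. The Cauchy–Schwarz inequality and (5) give, for every $c$,
$$
(c^\top x_k)^2\le c^\top Pc\,\Big(V(x_0)+\sum_{t<k}u_{k-1-t}^\top S_t^{-1}u_{k-1-t}\Big).
$$
The last sum is at most $\|u\|_{\mathcal U}^2$, so the choice $c=P^{-1}x_k$ proves (3). Finally, $V(x_0)\le\theta^2/(1-\theta^2)$ and $\|u\|_{\mathcal U}\le1$ imply $V(x_k)\le1/(1-\theta^2)$. ∎

### B. Proof of Theorem 2

*Existence.* We follow the contraction argument of [11]. Let $F(P)$ be the sum in (4). Its terms are $O(\|B_t\|_F)$, so it converges, and $F(P)\succ0$ by controllability. The map $F$ preserves the order $\preceq$ and satisfies $F(\lambda P)=\sqrt\lambda F(P)$. It is therefore a contraction with constant $1/2$ in the Thompson metric
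$$
d(P,P')=\min\{\lambda\ge0\mid e^{-\lambda}P\preceq P'\preceq e^\lambda P\},
$$
which is complete on positive definite matrices. This proves existence, uniqueness and convergence. Multiplying (4) by $P_\star^{-1}$ and taking the trace gives $\sum_t\omega_t=1$.

*Monotonicity.* Suppose that $APA^\top\preceq P$. This is equivalent to $A^\top P^{-1}A\preceq P^{-1}$, so the weights computed from $P$ are nonincreasing. By (5), $AF(P)A^\top\preceq F(P)$. The matrix $P_\alpha$ satisfies the assumed inequality, hence so do all its iterates and their limit $P_\star$. Thus Theorem 1 applies with $S_t=I/\omega_t$, and $\mathcal R_\infty\subset\mathcal E(P_\star)$.

*Accuracy.* Equation (4) is covariant under changes of state coordinates, so assume $P_\star=nI$. Then $\sum_tB_tB_t^\top/\|B_t\|_F=I$. Let $\sigma_{ti}$ and $v_{ti}$ be the nonzero singular values and the left singular vectors of $B_t$, and put $\gamma_{ti}=\sigma_{ti}^2/\|B_t\|_F$. By Cauchy–Schwarz, $|B_t^\top c|\ge\sum_i\gamma_{ti}|v_{ti}^\top c|$. Enumerating the pairs $(t,i)$ by $j$, we obtain
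$$
\sum_j\gamma_jv_jv_j^\top=I,\qquad h(c)\ge\sum_j\gamma_j|v_j^\top c|\ge|c|, \tag{6}
$$
where the last step uses $|v_j^\top c|\,|c|\ge(v_j^\top c)^2$. Hence $\mathcal R_\infty$ contains the unit ball, which is $n^{-1/2}\mathcal E(P_\star)$.

*Volume.* The following estimate is due to Ball [12]. By (6), $\mathcal R_\infty$ contains each zonotope $\sum_{j\le J}\gamma_j[-v_j,v_j]$. Its volume is
$$
2^n\sum_{K}\Big(\prod_{j\in K}\gamma_j\Big)\big|\det(v_j)_{j\in K}\big|\ \ge\ 2^n\det\sum_{j\le J}\gamma_jv_jv_j^\top ,
$$
where $K$ runs over the $n$-element subsets of $\{1,\dots,J\}$. The inequality follows from $|\det(v_j)_{j\in K}|\le1$ and the Cauchy–Binet formula. Letting $J\to\infty$ gives $\operatorname{vol}\mathcal R_\infty\ge2^n$. On the other hand,
$$
\operatorname{vol}\mathcal E(P_\star)=\frac{(\pi n)^{n/2}}{\Gamma(n/2+1)}\le(2\pi e)^{n/2}. \qquad ∎
$$

### C. Proof of Theorem 3

We have $x_0^\top Q_\star x_0=\sum_t|y_t|^2/\omega_t$. The terms with $t\ge k$ sum to at least $x_k^\top Q_\star x_k$ by monotonicity of the weights. The remaining terms sum to at least $(\sum_{t<k}|y_t|)^2$ by Cauchy–Schwarz. For the pair $(A^\top,C^\top)$ we have $h(x_0)=\|y\|_1$, so the inclusions are the polars of those in Theorem 2.

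For the volume, take $Q_\star=nI$. Ball's form of the Brascamp–Lieb inequality [13] states that, for finitely many unit vectors $v_j$ and weights $\gamma_j>0$ with $\sum_j\gamma_jv_jv_j^\top=I$, and for integrable $f\ge0$,
$$
\int_{\mathbb R^n}\prod_jf(v_j^\top x)^{\gamma_j}\,dx\le\Big(\int_{\mathbb R}f\Big)^n .
$$
In (6), replace the tail $\sum_{j>J}\gamma_jv_jv_j^\top$ by its spectral decomposition, and let $\eta$ be its trace. The resulting finite family satisfies $\sum_j\gamma_j|v_j^\top x|\le(1+\eta)h(x)$. Taking $f(s)=e^{-|s|}$ and letting $\eta\to0$ gives
$$
n!\operatorname{vol}\mathcal O_1=\int e^{-h(x)}dx\le2^n .
$$
Since $\mathcal Q$ is the ball of radius $n^{-1/2}$, Stirling's bounds yield
$$
\frac{\operatorname{vol}\mathcal O_1}{\operatorname{vol}\mathcal Q}\le\frac{2^nn^{n/2}\,\Gamma(n/2+1)}{n!\,\pi^{n/2}}\le\frac{e^{1/(6n)}}{\sqrt2}\Big(\frac{2e}\pi\Big)^{n/2}\le\Big(\frac{2e}\pi\Big)^{n/2}. \qquad ∎
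$$

### D. Proof of Theorem 4

The upper bounds follow from Theorems 1 and 2. For the lower bounds, let $0<a<1$, $B=e_1$, and
$$
Ae_i=e_{i+1}\ \ (i\le n-2),\qquad Ae_{n-1}=(1-a)e_n,\qquad Ae_n=ae_n .
$$
Then $\mathcal R_\infty=[-1,1]^n$. Let $\mathcal E(P)=\{V\le1\}$ be $\theta$-invariant, where $0\le\theta\le1$. Start at $x_0=\theta e_n/\sqrt{V(e_n)}$ and apply inputs $\pm1$. This gives
$$
x_{n-1}=a^{n-1}x_0+\sum_{i<n}\pm e_i\in\mathcal E(P)
$$
for all choices of signs. Averaging $V(x_{n-1})\le1$ over the signs, we get
$$
\frac1{n-1}\sum_{i<n}V(e_i)\le\delta\doteq\frac{1-\theta^2a^{2n-2}}{n-1}.
$$
Thus $\mathcal E(P)$ contains $\delta^{-1/2}e_i$ for some $i$. Letting $a\to1$ proves the lower bound on $\kappa_n(\theta)$.

Also $V(e_n)\le1$, because $e_n\in\mathcal R_\infty$. Hadamard's inequality and the inequality of means give $\det P^{-1}\le\delta^{n-1}$. Therefore
$$
\operatorname{vr}(\mathcal E(P),\mathcal R_\infty)\ge\frac{\sqrt\pi\,\delta^{-(n-1)/(2n)}}{2\,\Gamma(n/2+1)^{1/n}} .
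$$
For $\theta<1$, letting $a\to1$ and then $n\to\infty$ gives the value of $v(\theta)$. For $\theta=1$ we have $\delta\to0$ as $a\to1$, so both lower bounds diverge. ∎

### E. Lemma 1

Let $\mathcal M\doteq\operatorname{conv}\{uu^\top\mid u\in\mathcal U\}$. This set is compact and contains $\mu I$ for some $\mu>0$. For $\Sigma\succeq0$, define
$$
\nu(\Sigma)\doteq\max_{M\in\mathcal M}\|M^{1/2}\Sigma^{1/2}\|_* .
$$
The next lemma is a form of the known duality for enclosing ellipsoids of minimal trace; see, for example, [15]. We include the proof.

**Lemma 1.**

1. *The function $\nu$ is continuous, monotone and subadditive. It satisfies $\nu(\lambda\Sigma)=\sqrt\lambda\,\nu(\Sigma)$ and $\nu(\Sigma)^2\ge\mu\operatorname{trace}\Sigma$.*
2. *If $S\succ0$ and $u^\top S^{-1}u\le w$ on $\mathcal U$, then $\nu(\Sigma)^2\le w\operatorname{trace}(S\Sigma)$.*
3. *For each $\Sigma\succ0$ there is $S\succ0$ such that $u^\top S^{-1}u\le\nu(\Sigma)$ on $\mathcal U$ and $v^\top Sv\le N(v)\sqrt{v^\top\Sigma^{-1}v}$ for all $v$.*

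*Proof.* The norm in the definition equals $\operatorname{trace}(M^{1/2}\Sigma M^{1/2})^{1/2}$. Subadditivity follows from the triangle inequality for the nuclear norm, applied to the two blocks of $M^{1/2}[\Sigma_1^{1/2}\ \ \Sigma_2^{1/2}]$. The rest of part 1 is immediate.

Part 2 follows from $\operatorname{trace}(MS^{-1})\le w$ and
$$
\|M^{1/2}\Sigma^{1/2}\|_*\le\|M^{1/2}S^{-1/2}\|_F\,\|S^{1/2}\Sigma^{1/2}\|_F .
$$

For part 3, the substitutions $u\mapsto\Sigma^{1/2}u$, $v\mapsto\Sigma^{-1/2}v$ and $S\mapsto\Sigma^{1/2}S\Sigma^{1/2}$ reduce the claim to $\Sigma=I$. Let $M$ maximize $\operatorname{trace}M^{1/2}$ on $\mathcal M$. If $M$ were singular, the value at $(1-\epsilon)M+\epsilon\mu I$ would be at least $\sqrt{1-\epsilon}\operatorname{trace}M^{1/2}+\sqrt{\epsilon\mu}$, which exceeds the maximum for small $\epsilon$. Hence $M\succ0$.

Differentiating in the direction $uu^\top-M$ gives $u^\top M^{-1/2}u\le\operatorname{trace}M^{1/2}=\nu(I)$ for $u\in\mathcal U$. The matrix $S=M^{1/2}$ also satisfies $v^\top Sv\le|v|\sqrt{v^\top Mv}\le|v|N(v)$. ∎

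### F. Proof of Theorem 5

Consider the compact convex set
$$
\mathcal P\doteq\{P\succeq0\mid APA^\top\preceq P,\ \ c^\top Pc\le h(c)^2\ \text{for all }c\}.
$$
It contains a small multiple of $P_\alpha$. Let $P_0\succ0$ maximize the determinant on $\mathcal P$. First-order optimality gives
$$
\operatorname{trace}(P_0^{-1}P)\le n\quad\text{for all }P\in\mathcal P. \tag{7}
$$
Since $A^\top P_0^{-1}A\preceq P_0^{-1}$, the matrices $\Sigma_t\doteq B_t^\top P_0^{-1}B_t$ are nonincreasing. They tend to zero.

*Construction of the weights.* Put $\lambda_l=4^{-l}\nu(\Sigma_0)$, and let $t_l$ be the first $t$ with $\nu(\Sigma_t)\le\lambda_l$. For $i\ge0$ define
$$
\bar\Sigma_i\doteq\eta_iI+\sum_{l\ge i}4^{l-i}\Sigma_{t_l},
$$
where $\eta_i>0$ is chosen so that $\nu(\eta_iI)=\lambda_i/8$. By part 1 of Lemma 1, the series converges and
$$
\nu(\bar\Sigma_i)\le\frac{\lambda_i}8+\sum_{l\ge i}2^{l-i}\lambda_l=\frac{17}8\lambda_i .
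$$
Let $\bar S_i$ be the matrix given by part 3 for $\bar\Sigma_i$.

For each $t$ with $B_t\ne0$, let $l=l(t)$ satisfy $\lambda_{l+1}<\nu(\Sigma_t)\le\lambda_l$, and set $S_t\doteq\sum_{i=0}^{l}\bar S_i$. The matrices $S_t$ are nondecreasing in $t$. Since $S_t\succeq\bar S_l$,
$$
u^\top S_t^{-1}u\le\frac{17}8\lambda_l\le w_t\doteq\frac{17}2\nu(\Sigma_t)\quad\text{on }\mathcal U. \tag{8}
$$

*Size of the ellipsoid.* Fix $c$ and put $v=B_t^\top c$. Since $t\ge t_l$, for every $i\le l$ we have
$$
vv^\top\preceq(c^\top P_0c)\,\Sigma_t\preceq h(c)^2\,4^{i-l}\,\bar\Sigma_i .
$$
Thus $\sqrt{v^\top\bar\Sigma_i^{-1}v}\le2^{i-l}h(c)$. Summing the bound of part 3 over $i\le l$ gives $v^\top S_tv\le2h(c)N(v)$. Summing over $t$ then shows that $P_1\doteq\sum_tB_tS_tB_t^\top$ converges and
$$
c^\top P_1c\le2h(c)^2. \tag{9}
$$

*Sum of the weights.* By (5) and (9), $P_1/2\in\mathcal P$. Hence (7) gives $\sum_t\operatorname{trace}(S_t\Sigma_t)\le2n$. Part 2 of Lemma 1 and (8) give $(2/17)^2w_t\le\operatorname{trace}(S_t\Sigma_t)$. Therefore
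$$
W\doteq\sum_tw_t\le\frac{289}{2}\,n .
$$
Theorem 1 applies to the matrices $WS_t$ with $\omega_t=w_t/W$. The resulting matrix $P=WP_1$ satisfies $c^\top Pc\le289\,n\,h(c)^2$ by (9), as required. ∎

### G. Lemma 2

From now on $m=1$ and $\mathcal U=[-1,1]$. For $0<\alpha<1$ define
$$
g_\alpha(c)\doteq\Big(\sum_t\alpha^{-t}(c^\top B_t)^2\Big)^{1/2}\in[0,\infty].
$$
The following is the usual S-procedure argument [2], [3], extended to cylinders.

**Lemma 2.** *If $|c^\top x|\le g_\alpha(c)/\sqrt{1-\alpha}$ for all $c$ and all $\alpha\in(0,1)$, then $x\in\mathcal I$.*

*Proof.* Let $\{x\mid|Hx|\le1\}$ be invariant. The case $H=0$ is trivial, and otherwise we may assume that $H$ has full row rank. Invariance forces $A\ker H\subset\ker H$, so $HA=\tilde AH$ for some $\tilde A$. Put $\tilde B=HB$, which is nonzero by controllability. Invariance now reads
$$
|\tilde A^\top\eta|+|\tilde B^\top\eta|\le|\eta|\quad\text{for all }\eta .
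$$
It suffices to show that $|c^\top x|\le|\eta|$ for $c=H^\top\eta$. If $\tilde A=0$, this follows by letting $\alpha\to0$.

Otherwise, let $\alpha\in(0,1)$ minimize the largest eigenvalue of
$$
T=\frac{\tilde A\tilde A^\top}{\alpha}+\frac{\tilde B\tilde B^\top}{1-\alpha}.
$$
The one-sided derivatives of this eigenvalue are the extreme values of
$$
\frac{|\tilde B^\top\xi|^2}{(1-\alpha)^2}-\frac{|\tilde A^\top\xi|^2}{\alpha^2}
$$
over unit vectors $\xi$ in its eigenspace. At the minimizer, this quadratic form therefore vanishes at some such $\xi$. For that vector, $\xi^\top T\xi=(|\tilde A^\top\xi|+|\tilde B^\top\xi|)^2\le1$, so $T\preceq I$. Iterating this inequality and using $c^\top B_t=\eta^\top\tilde A^t\tilde B$ gives $g_\alpha(c)^2\le(1-\alpha)|\eta|^2$. ∎

### H. Proof of Theorem 6

We combine a slow pole of high multiplicity with an all-pass factor that almost cancels its phase away from frequency zero. Below, $\lesssim$ hides absolute constants and $n$ is large.

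Let $J$ be the largest integer such that $L=2^{2J+1}$ satisfies $3L^5\le n$. Then $n\lesssim2^{10J}$, so $\log n\lesssim J$. Put
$$
d=L^5,\qquad \ell=n-d-4L\ge n/3,\qquad a=\frac{\ell-1}{\ell+1},\qquad \beta=1-L^{-2}.
$$

*Step 1: the system.* Let $q$ be the Taylor polynomial of degree $d$ of
$$
f(s)=\exp\Big(-\frac{1+\beta s}{1-\beta s}\Big).
$$
Since $|f|\le1$ for $|s|<1/\beta$, the $k$-th Taylor coefficient has modulus at most $\beta^k$. On the closed unit disc, $|f|\ge e^{-2L^2}$ and $|f'/f|\le2L^4$, while $\beta^d\le e^{-L^3}$. Hence $q/f-1$ and its derivative tend to zero uniformly on that disc as $n\to\infty$. In particular, $q$ has no zeros there.

Define
$$
b(s)=\frac{a-s}{1-as},\qquad E(s)=\frac{s^{d+4L}q(1/s)}{q(s)},\qquad\Theta=b^\ell E .
$$
These functions are analytic on the closed unit disc and have modulus one on its boundary.

Let $D(s)=(1-as)^\ell q(s)$ and $\chi(s)=s^nD(1/s)$, so that $\Theta=\pm\chi/D$. The real polynomial $\chi$ has degree $n$, and its zeros lie in the open unit disc. Take a controllable single-input pair $(A,B)$ whose characteristic polynomial is proportional to $\chi$.

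As $c$ varies, the function
$$
G_c(s)=c^\top(sI-A)^{-1}B=\sum_t(c^\top B_t)s^{-t-1}
$$
runs over all real fractions $p/\chi$ with $\deg p<n$. Consequently $Y_c\doteq\Theta G_c$ runs over all real fractions $p/D$ with $\deg p<n$. These include all real polynomials of degree below $4L$. Choose $c_\star$ so that
$$
Y_{c_\star}(s)=Y(s)\doteq\Big(1-\frac1L\sum_{k=0}^{L-1}s^k\Big)^4 .
$$

*Step 2: $h(c_\star)\lesssim1$.* Write $s=e^{\mathrm i\varphi}$ with $0<|\varphi|\le\pi$, and put $\tau=\cot(\varphi/2)$. Direct calculation gives $b^\ell\bar f/f=e^{\mathrm i\psi}$, where
$$
\psi=\frac{2\tau}{1+\delta(1+\tau^2)}-2\ell\arctan\frac\tau\ell,\qquad\delta=\frac{(1-\beta)^2}{4\beta}\le L^{-4}.
$$
The $\tau$-derivatives of the two terms differ from $2$ by at most $6\delta(1+\tau^2)$ and $2\tau^2/\ell^2$, respectively. Thus $|d\psi/d\tau|\le8L^{-4}(1+\tau^2)$. Since $\psi=0$ at $\tau=0$,
$$
|\psi|\lesssim L^{-4}|\varphi|^{-3},\qquad|d\psi/d\varphi|\lesssim L^{-4}\varphi^{-4}.
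$$
We also have $|Y|\le L^4\varphi^4$ and $|dY/d\varphi|\le L^4|\varphi|^3$. Hence the smooth function $(e^{-\mathrm i\psi}-1)Y$ has $C^1$ norm $\lesssim1$ on the circle. By Step 1, so does $\Xi\doteq(q/f)\big/\overline{(q/f)}$. On the circle,
$$
G_{c_\star}=Y\,\bar\Theta=s^{-d-4L}\,\Xi\,\big(Y+(e^{-\mathrm i\psi}-1)Y\big).
$$
Consider the sum of the moduli of the Fourier coefficients of a function. It is submultiplicative, it is at most $16$ for $Y$, and by Cauchy–Schwarz and Parseval it is bounded by a constant times the $C^1$ norm. For $G_{c_\star}$ it equals $h(c_\star)$. Therefore $h(c_\star)\lesssim1$.

*Step 3: a linear functional.* Put $s_j=1-2^{-j}$ and
$$
\Lambda(c)\doteq\sum_{j=J+1}^{2J}Y_c(s_j).
$$
For these $j$ we have $L^{-1}\sum_{k<L}s_j^k\le2^j/L\le1/2$, so
$$
\Lambda(c_\star)\ge J/16. \tag{10}
$$
We claim that
$$
|\Lambda(c)|\lesssim\frac{g_\alpha(c)}{\sqrt{n(1-\alpha)}}\quad\text{for all }c\text{ and all }\alpha\in(0,1). \tag{11}
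$$

Assume $g_\alpha(c)<\infty$ and put $r=\sqrt\alpha$. Then $G_c$ has no poles in $|s|\ge r$, and its root mean square on $|s|=r$ is $g_\alpha(c)/r$.

Suppose first that $r\ge1-1/\ell$, so that $r>a>s_j$. The function
$$
b_r(s)=\frac{r(a-s)}{r^2-as}
$$
has modulus one on $|s|=r$. The function $Z=(b_r/b)^\ell Y_c=b_r^\ell EG_c$ is analytic in $|s|\le r$, and $|Z|\le|G_c|$ on the boundary. Applying Cauchy–Schwarz to its Taylor series gives
$$
|Z(s_j)|\le\frac{g_\alpha(c)}{\sqrt{r^2-s_j^2}}\lesssim2^{j/2}g_\alpha(c).
$$
Since $1-as_j\le2^{1-j}$,
$$
0<\frac{b(s_j)}{b_r(s_j)}=1-\frac{(1-r)(r+as_j)}{r(1-as_j)}\le\exp\big(-(1-r)2^{j-1}\big).
$$
With $\sigma=\ell(1-r)$, it follows that
$$
|\Lambda(c)|\lesssim g_\alpha(c)\sum_{j>J}2^{j/2}e^{-\sigma2^{j-1}}. \tag{12}
$$
Splitting the sum at $2^j=1/\sigma$ shows that it is $\lesssim\sigma^{-1/2}$. Since $\sigma\ge n(1-\alpha)/6$, this proves (11) in the first case.

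If $r<1-1/\ell$, apply (12) at the radius $1-1/\ell$ instead. This does not increase $g_\alpha(c)$ and gives $\sigma=1$. The sum is then $\lesssim2^{J/2}e^{-2^J}\lesssim n^{-1/2}$, so (11) holds again.

*Step 4: conclusion.* Define $x$ by $c^\top x=c_1\sqrt n\,\Lambda(c)$ for all $c$, where $c_1>0$ is a sufficiently small absolute constant. By (11) and Lemma 2, $x\in\mathcal I$. By (10) and Step 2,
$$
\frac{c_\star^\top x}{h(c_\star)}\gtrsim\sqrt n\,J\gtrsim\sqrt n\log n .
$$
Since $h$ is the support function of $\mathcal R_\infty$, the theorem follows. ∎
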